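# EXACT BAYESIAN EVIDENCE AND SPARSITY BEYOND GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wipf and Rao showed that, given $N$ observations in Gaussian noise, maximizing the Bayesian evidence selects at most $N$ vectors from an overcomplete dictionary. Their proof needs a closed form for the evidence, which is unavailable in classification. We prove the same bound for the exact evidence of logistic and probit classification, Poisson regression, and the absolute, quantile, hinge and Huber losses. The stable fixed points of the exact EM algorithm are therefore sparse in all these models. The proof rests on a second-order counterpart of Prékopa's theorem. We also prove a converse. Apart from a borderline case, a smooth noise density $p$ guarantees sparsity if and only if $p'^2-pp''$ is positive and log-concave. If $p$ is not log-concave, a local maximum can use order $N^2$ vectors.

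## 1. INTRODUCTION

Selecting a few columns from a large dictionary is a basic task in signal reconstruction and in classification. Both settings are covered by the model

$$p(t|w)=\prod_{i=1}^N p_i\big((\Phi w)_i\big)\triangleq P(\Phi w),\tag{1}$$

where $\Phi=[\phi_1,\dots,\phi_M]\in\mathbb R^{N\times M}$ is the dictionary, $w$ holds the weights, and $p_i$ is the likelihood of the $i$th target. We call a vector *sparse* if it has at most $N$ nonzero entries.

Sparse Bayesian learning (SBL) gives each weight its own prior variance and chooses these variances to maximize the evidence [1]. For Gaussian $p_i$, Wipf and Rao [2, 3] justified this procedure by proving that the local maxima are attained at sparse solutions. The log evidence is then a convex log-determinant term plus a data term, and $N$ linear constraints hold the data term constant.

For other likelihoods the evidence is an $N$-dimensional integral with no such decomposition. It is usually replaced by a Laplace approximation [1] or a variational bound [4]. Wipf and Wu [5] noted that sparsity had not been proved for the standard classifiers, and analyzed a surrogate cost. These works leave open whether the evidence itself produces sparsity outside the Gaussian model.

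We show that it does, and we identify the property of the likelihood that is responsible. Under that property, the Hessian of the log evidence has at most $N$ negative eigenvalues at every point, however large $M$ is.

The sign pattern behind this bound, and the use of primitive polynomials to study it, come from the Hodge–Riemann relations for volumes of simple polytopes, due to McMullen [6] and Timorin [7]. In degree one, the corresponding statement for integrals is Prékopa's theorem that convolution preserves log-concavity [8]. We need degree two, and prove it directly.

## 2. SPARSE BAYESIAN LEARNING WITH GENERAL LIKELIHOODS

### 2.1. The Evidence

Let $w\sim\mathcal N(0,\Gamma)$ with $\Gamma=\mathrm{diag}(\gamma)$ and $\gamma\ge0$. For $K\succeq0$ and $h\in\mathbb R^N$ define

$$Z_K(h)=\mathbb E\,P(h+f),\qquad f\sim\mathcal N(0,K).$$

The exact log evidence is

$$\mathcal L(\gamma)=\log Z_{K(\gamma)}(0),\qquad K(\gamma)=\Phi\Gamma\Phi^T.\tag{2}$$

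We say that $\Phi$ has the unique representation property (URP) if $M\ge N\ge2$ and every $N$ of its columns are independent. This excludes ties such as those caused by repeated columns.

### 2.2. Admissible Likelihoods

For a smooth positive function $p$ on $\mathbb R$, put $\kappa=-(\log p)''$. We call $p$ *regular* if

$$\kappa>0\quad\text{and}\quad(\log\kappa)''\le2\kappa\quad\text{everywhere}.\tag{3}$$

Equivalently, $\kappa p^2=p'^2-pp''$ is positive and log-concave. This is the differential form of total positivity of order three [9], whereas log-concavity is total positivity of order two.

A regular $p$ is *strictly regular* if the second inequality in (3) is strict and $p$ and each of its derivatives are bounded. A bounded positive function $p$ is *admissible* if it is a pointwise limit of regular functions and $\log p$ is not affine.

Condition (3) holds strictly whenever $\kappa$ is positive and log-concave. The standard models are easily checked:

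- **Gaussian and Poisson.** Here $\kappa$ is constant or $e^x$, so both are strictly regular.
- **Logistic, binomial and negative binomial.** Here $\kappa$ is a positive multiple of $e^x/(1+e^x)^2$, so these are strictly regular.
- **Probit.** Let $g$ and $\Psi$ be the normal density and distribution function. For $p=\Psi$ we have $p'^2-pp''=g(x)\int_{-\infty}^x\Psi$. The integral is log-concave and $(\log g)''=-1$, so $\Psi$ and its reflection are strictly regular.
- **Absolute, quantile, hinge and Huber losses.** Take $p=e^{-\text{loss}}$. The second derivative of the loss is a point mass or a multiple of the indicator of an interval. Convolving the loss with a narrow Gaussian makes this derivative positive and log-concave, so $p$ is admissible.

Different observations may have different likelihoods.

### 2.3. The Learning Algorithm

Treating $w$ as hidden data gives the exact EM update

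$$T_j(\gamma)=\mathbb E[w_j^2\mid t,\gamma]=\gamma_j+2\gamma_j^2\,\frac{\partial\mathcal L}{\partial\gamma_j},\tag{4}$$

with $T_j(\gamma)=0$ when $\gamma_j=0$. For Gaussian noise this is the update in [2].

## 3. SPARSITY OF LOCAL MAXIMA AND STABLE FIXED POINTS

Differentiating a Gaussian density in a variance amounts to differentiating it twice in its mean. The Hessian of $\mathcal L$ is therefore governed by fourth derivatives of $Z_K$ in $h$, which we organize as follows.

Let $\mathcal P_d$ be the real polynomials of degree at most $d$ in $\xi=(\xi_1,\dots,\xi_N)$. For a smooth positive function $Y$ on $\mathbb R^N$, define the symmetric bilinear form

$$B_{Y,h}(q,r)=\big(q(\partial)\,r(\partial)\,Y\big)(h).$$

Put $\kappa_Y=-\nabla^2\log Y$ and $\zeta_i=\xi_i-\partial_i\log Y(h)$, with $h$ held fixed. In the basis $1,\zeta_1,\dots,\zeta_N$ of $\mathcal P_1$, the form has matrix

$$Y(h)\begin{bmatrix}1&0\\0&-\kappa_Y(h)\end{bmatrix}.\tag{5}$$

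We say that $Y$ has **property (H)** if, for every $h$, the form $B_{Y,h}$ has at most $N$ negative eigenvalues on $\mathcal P_2$. This property is preserved under pointwise convergence of the derivatives up to order four.

Call $q\in\mathcal P_2$ *primitive* if it is $B_{Y,h}$-orthogonal to $\mathcal P_1$. If $\kappa_Y\succ0$, then (5) already supplies $N$ negative eigenvalues. In that case (H) says exactly that $B_{Y,h}(q,q)\ge0$ for all primitive $q$.

The theorem requires five intermediate results.

**Lemma 1:** If every $p_i$ is regular, then $P$ has property (H). If every $p_i$ is strictly regular, then $B_{P,h}$ is also nondegenerate on $\mathcal P_1$ and on $\mathcal P_2$.

*Proof:* The functional $L[q]=(q(\partial)P)(h)/P(h)$ is multiplicative over polynomials in disjoint sets of variables. In each variable,

$$L[\zeta]=0,\quad L[\zeta^2]=-\kappa,\quad L[\zeta^3]=-\kappa',\quad L[\zeta^4]=3\kappa^2-\kappa''.$$

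Wherever $\kappa\ne0$, the polynomial $\pi=\zeta^2+\kappa-(\kappa'/\kappa)\zeta$ is thus orthogonal to $1$ and $\zeta$, and

$$L[\pi^2]=\kappa\big(2\kappa-(\log|\kappa|)''\big).\tag{6}$$

The polynomials $1$, $\zeta_i$, $\zeta_i\zeta_j$ $(i<j)$ and $\pi_i$ form an orthogonal basis of $\mathcal P_2$. The values of $L$ on their squares are $1$, $-\kappa_i$, $\kappa_i\kappa_j$ and (6). Only the $N$ values $-\kappa_i$ are negative, and in the strict case none is zero. ∎

The main step is to carry (H) through a convolution. Call a smooth positive $Y$ *$A$-tame* if each of its derivatives is bounded in modulus by a constant multiple of $Y$ and, for some $c>0$,

$$\|\nabla\log Y\|\le A,\qquad c\,e^{-A\|h\|}I\preceq\kappa_Y(h)\preceq A^2I.$$

Tameness serves only to control a boundary term.

**Lemma 2:** Let $Y$ be $A$-tame with property (H), and let $\|v\|\le1/(6A)$. Then

$$Z(h)=\int_0^\infty e^{-s}\,Y(h-sv)\,ds$$

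is $A$-tame and has property (H).

*Proof:* We first check tameness. The derivative bounds pass under the integral, and $Z\le\frac65Y$. Fix $h$, and let $\mu$ be the probability density on $s\ge0$ proportional to $e^{-s}Y(h-sv)$. Then

$$\kappa_Z(h)=\mathbb E_\mu\,\kappa_Y(h-sv)-\mathrm{Cov}_\mu\big(\nabla\log Y(h-sv)\big),$$

so $\kappa_Z\preceq A^2I$.

For the lower bound, fix a vector $b$ and put $u(s)=b^T[\nabla\log Y(h-sv)-\nabla\log Y(h)]$. Since $\mu'\le-\frac56\mu$ and $u(0)=0$, integration by parts gives $\frac56\mathbb E_\mu u^2\le2\mathbb E_\mu uu'$. Hence $\mathbb E_\mu u^2\le6\,\mathbb E_\mu u'^2$. Also $u'^2=(b^T\kappa_Yv)^2\le b^T\kappa_Yb/36$. It follows that $\kappa_Z\succeq\frac56\mathbb E_\mu\kappa_Y$. As $\mathbb E_\mu s\le\frac65$, Jensen's inequality gives the required lower bound, with a smaller $c$.

We now prove (H). Put $\ell=1+v^T\xi$, so that $\ell(\partial)Z=Y$. Fix $h$, and for polynomials $r,r'$ define

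$$F_s[r]=e^{-s}\,(r(\partial)Z)(h-sv),\qquad R_s(r,r')=F_s[\ell rr']=e^{-s}B_{Y,h-sv}(r,r').$$

For fixed $r$ we have $\frac{d}{ds}F_s[r]=-F_s[\ell r]$.

Let $q$ be primitive for $B_{Z,h}$. By (5), $R_s$ is nondegenerate on $\mathcal P_1$. There is therefore a unique $c_s\in\mathcal P_1$, smooth in $s$, such that $q_s=q+\ell c_s$ satisfies

$$F_s[q_sr]=0\qquad\text{for all }r\in\mathcal P_1.\tag{7}$$

Since $q$ is primitive, $c_0=0$. Differentiating (7) gives

$$R_s(q_s-\dot c_s,\,r)=0\qquad\text{for all }r\in\mathcal P_1.\tag{8}$$

Thus $q_s-\dot c_s$ is primitive for $Y$ at $h-sv$, and (H) gives $R_s(q_s-\dot c_s,q_s-\dot c_s)\ge0$.

Next take $r=1$ in (8) and $r=\ell$ in (7). This yields $R_s(\dot c_s,1)=F_s[\ell q_s]=0$, so $R_s(\dot c_s,\dot c_s)\le0$ by (5). Consequently

$$\begin{aligned}\frac{d}{ds}F_s[q_s^2]&=-R_s(q_s,q_s)+2R_s(q_s,\dot c_s)\\&=-R_s(q_s-\dot c_s,\,q_s-\dot c_s)+R_s(\dot c_s,\dot c_s)\le0.\end{aligned}\tag{9}$$

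Finally, (7) reads $R_s(c_s,r)=-F_s[qr]$. By (5), tameness and $Z\le\frac65Y$, the coefficients of $c_s$ are $O(e^{s/6})$. Since $Z(h-sv)=O(e^{s/6})$, we get $F_s[q_s^2]=O(e^{-s/2})$. A nonincreasing function with limit zero is nonnegative. Therefore $B_{Z,h}(q,q)=F_0[q_0^2]\ge0$. ∎

The next two lemmas assume that every $p_i$ is admissible and that one of the following holds:

**(a)** $K\succ0$; or **(b)** every $p_i$ is strictly regular.

In both cases $Z_K$ is smooth and positive.

**Lemma 3:** $Z_K$ has property (H).

*Proof:* Suppose first that $K\succ0$, every $p_i$ is regular and $P$ is tame. Write $K=\sum_iv_iv_i^T$ and put

$$X_m=\frac1{\sqrt{2m}}\sum_i\sum_{l=1}^m(e_{il}-e'_{il})\,v_i,$$

where the $e_{il},e'_{il}$ are independent standard exponential variables. For large $m$, Lemma 1 and repeated use of Lemma 2 show that $\mathbb E\,P(h-X_m)$ has property (H). The vectors $X_m$ converge in law to $\mathcal N(0,K)$, and their exponential moments of any fixed order stay bounded for large $m$. The derivatives of $P$ grow at most exponentially. Hence all derivatives of $\mathbb E\,P(h-X_m)$ converge to those of $Z_K$, which inherits (H).

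Next we approximate an arbitrary regular $p$ by tame regular functions. Put $y=\log\kappa$ and $a=y''e^{-y}\le2$. Let $\tilde y=y$ on $[-R,R]$, and continue it to the right by solving

$$\tilde y''=\chi\,a\,e^{\tilde y}-\beta.$$

Here $\chi$ is a smooth cutoff with values in $[0,1]$. It equals one near $R$ and falls to zero within an interval short enough for the solution to exist. The function $\beta\ge0$ is a smooth bump placed after that interval, large enough to make the final slope of $\tilde y$ negative. Continue to the left in the same way.

Then $\tilde y''\le2e^{\tilde y}$, and both tails of $e^{\tilde y}$ are decaying exponentials. Define $\tilde p$ by $(\log\tilde p)''=-e^{\tilde y}$ and $\tilde p=p$ on $[-R,R]$. This function is regular and tame, and it tends to $p$ as $R\to\infty$. A product of $N$ such factors in separate variables is tame for some $A$.

Log-concave functions that converge pointwise to a positive limit share a bound $Ce^{C|x|}$, determined by their values at $-1,0,1$. For $K\succ0$, derivatives of $Z_K$ can be placed on the Gaussian density. Dominated convergence therefore passes (H) from tame to regular factors, and then to admissible factors. This proves case (a). In case (b), apply this to $K+\epsilon I$ and let $\epsilon\to0$. ∎

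The following lemma is a constant-rank argument of the kind introduced by Caffarelli and Friedman [10].

**Lemma 4:** On $\mathcal P_2$, the form $B_{Z_K,h}$ has exactly $N$ negative eigenvalues and no zero eigenvalue.

*Proof:* Lemma 1 covers $K=0$. Otherwise write $K=\sum_iv_iv_i^T$ with independent $v_i$, and let $D_i$ denote differentiation in $h$ along $v_i$. For $\tau>0$ put $F[r]=(r(\partial)Z_{\tau K})(h)$ and $B(q,r)=F[qr]$. For fixed $r$, the function $F[r]$ solves the heat equation $\partial_\tau F=\frac12\sum_iD_i^2F$.

We show for $d=1$, and then for $d=2$, that $B$ is nondegenerate on $\mathcal P_d$ at every $(h,\tau)$. At each stage it is already nondegenerate on $\mathcal P_{d-1}$. Moreover, $(-1)^dB$ is positive semidefinite on the orthogonal complement of $\mathcal P_{d-1}$ in $\mathcal P_d$. For $d=1$ this follows from (5), because $Z_{\tau K}$ is log-concave [8]. For $d=2$ it follows from the case $d=1$ and Lemma 3.

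Suppose $B$ is degenerate on $\mathcal P_d$ at $(h_0,\tau_0)$, and fix the degree-$d$ part of a null vector. This part is nonzero. At each $(h,\tau)$, let $q$ be the unique polynomial with this leading part that is orthogonal to $\mathcal P_{d-1}$. Put $g=(-1)^dF[q^2]$. Then $g\ge0$ and $g(h_0,\tau_0)=0$.

The derivatives of $q$ in $h$ and $\tau$ lie in $\mathcal P_{d-1}$, so they are orthogonal to $q$. Hence $D_iF[q^2]=F[(v_i^T\xi)q^2]$, and

$$\partial_\tau g-\tfrac12\sum_iD_i^2g=-(-1)^d\sum_iB\big(q,(v_i^T\xi)D_iq\big).\tag{10}$$

Differentiating the orthogonality relations gives

$$B(D_iq,r)=-B\big(q,(v_i^T\xi)r\big),\qquad r\in\mathcal P_{d-1}.\tag{11}$$

Cauchy–Schwarz on the orthogonal complement yields $|B(q,r)|\le C\sqrt g\,\|r\|$ for $r\in\mathcal P_d$, with $C$ locally bounded. By (11), $\|D_iq\|\le C'\sqrt g$. The right side of (10) is therefore at most $C''g$ in modulus on compact sets.

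The strong maximum principle [11] states that a nonnegative solution of $\partial_\tau g-\frac12\Delta g+C''g\ge0$ on a cylinder, if it vanishes at an interior point, vanishes throughout the cylinder up to that time. Thus $g=0$ for all $h\in h_0+\mathrm{range}(K)$ and $0<\tau\le\tau_0$.

In case (b), letting $\tau\to0$ contradicts Lemma 1.

In case (a), all $D_iq$ vanish at time $\tau_0$. So $q$ does not depend on $h$, and $B(q,1)=0$ says that $q(\partial)Z_{\tau_0K}\equiv0$. Each $\log p_i$ is concave and not affine, so $e^{-\theta^Th}P(h)$ is integrable for some $\theta$. Then $e^{-\theta^Th}Z_{\tau_0K}(h)$ is also integrable, and its Fourier transform is nonzero near the origin. Hence $q(\theta+\mathrm i\omega)=0$ for all small real $\omega$. This forces $q=0$, a contradiction. ∎

For $\gamma$ with support $S$, let $\rho(\gamma)$ be the dimension of the span of $\{\phi_j\phi_j^T:j\in S\}$.

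**Lemma 5:** Let every $p_i$ be admissible. At every $\gamma\ge0$, the Hessian of $\mathcal L$ in the variables $\gamma_S$ has at most $N$ negative eigenvalues. If (a) or (b) holds for $K=K(\gamma)$, it has at least $\rho(\gamma)-N$ positive eigenvalues.

*Proof:* Assume (a) or (b), and write $Z=Z_K(0)$ and $B=B_{Z_K,0}$. For $\delta\in\mathbb R^S$ put

$$q_\delta=\sum_{j\in S}\delta_j(\phi_j^T\xi)^2,\qquad \bar q_\delta=q_\delta-B(q_\delta,1)/Z.$$

Since $\partial Z_K/\partial\gamma_j=\frac12(\phi_j^T\partial)^2Z_K$,

$$\delta^T\nabla_S^2\mathcal L\,\delta=\frac{B(\bar q_\delta,\bar q_\delta)}{4Z}.\tag{12}$$

The linear map $\delta\mapsto\bar q_\delta$ has rank $\rho(\gamma)$. By Lemma 4, $B$ is positive definite on a subspace of codimension $N$ in $\mathcal P_2$. Both claims follow.

In general, the same argument bounds the number of negative eigenvalues for $\log Z_{K(\gamma)+\epsilon I}(0)=\log\mathbb E\,Z_{\epsilon I}(\Phi w)$. As $\epsilon\to0$, the functions $Z_{\epsilon I}$ converge boundedly to $P$. Derivatives in $\gamma_S$ act on the density of $w_S$, so the Hessians converge and the bound persists. ∎

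**Theorem 1:** Let every $p_i$ be admissible.

1. For any $\Phi$, every strict local maximum of $\mathcal L$ is sparse. The supremum of $\mathcal L$ equals its supremum over sparse $\gamma$.
2. If $\Phi$ has the URP, every local maximum is sparse.
3. If every $p_i$ is strictly regular, then for any $\Phi$, every local maximum has the same covariance $K$, and hence the same evidence, as a sparse vector.
4. If $\Phi$ has the URP, every stable fixed point of (4) is sparse. For almost every initialization in $(0,\infty)^M$, the limit of the iterates is sparse whenever it exists.

*Proof:* For part 1, consider $\mathcal L_\epsilon=\mathcal L-\epsilon\sum_j\log(1+\gamma_j)$. The added term has a positive definite Hessian. At a local maximum of $\mathcal L_\epsilon$, the matrix $\nabla_S^2\mathcal L$ is therefore negative definite, and Lemma 5 gives $|S|\le N$. A strict local maximum of $\mathcal L$ is a limit of such points as $\epsilon\to0$, so it is sparse.

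Since $\mathcal L$ is continuous and bounded above, $\mathcal L_\epsilon$ also has a global maximizer $\gamma_\epsilon$. It is sparse, and $\mathcal L(\gamma_\epsilon)\ge\mathcal L_\epsilon(\gamma)$ for every $\gamma$. Letting $\epsilon\to0$ proves the claim about suprema.

For part 2, suppose $|S|>N$. The URP gives $K(\gamma)\succ0$. Use $N$ active columns as a basis. Their outer products become diagonal matrices, while any further column has no zero coordinate. Hence $\rho(\gamma)>N$. By Lemma 5 the Hessian has a positive eigenvalue, so $\gamma$ is not a local maximum.

For part 3, Lemma 5 gives $\rho(\gamma)\le N$. Carathéodory's theorem for cones then writes $K(\gamma)$ as a nonnegative combination of at most $N$ of the matrices $\phi_j\phi_j^T$.

For part 4 we use the argument of [12]. Near a nonsparse point $K(\gamma)\succ0$, so $T$ extends smoothly to a neighborhood in $\mathbb R^M$. In particular, a nonsparse limit of iterates is a fixed point. At such a point the Jacobian of $T$ is block triangular, with an identity block outside $S$. Its block on $S$ is

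$$I+2\Gamma_S^2\nabla_S^2\mathcal L=\tfrac12\,\mathrm{Cov}\big((w_j^2)_{j\in S}\mid t\big)\,\Gamma_S^{-2}.$$

The left side has an eigenvalue above one, by the proof of part 2. The right side is invertible, because the posterior of $w_S$ has a density.

By the center-stable manifold theorem [13, Theorem III.7], such a fixed point of a local diffeomorphism has a neighborhood in which the points whose orbits never leave form a null set. So it is unstable. Countably many of these neighborhoods cover all nonsparse fixed points. The covariance formula for the Jacobian holds throughout $(0,\infty)^M$, so $T$ is a local diffeomorphism there and preimages of null sets are null. The initializations converging to nonsparse points thus lie in a countable union of null sets. ∎

The bound $N$ is attained by Gaussian noise of variance $\sigma^2$ when $\Phi=I$ and all $|t_i|>\sigma$. Lemma 5 does not assume stationarity, so part 2 also holds after adding any smooth convex log hyperprior to $\mathcal L$.

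## 4. RESULTS FOR OTHER LIKELIHOODS

We now show that (3) is necessary. Consider $t=\Phi w+\epsilon$, where the noise entries are independent with a smooth positive density $p$ whose derivatives are bounded. The evidence is $Z_{K(\gamma)}(t)$ for $P(h)=\prod_ip(h_i)$.

Put $\psi=\log p$ and $L[q]=(q(\partial)P)(t)/P(t)$. The generating function of $L$ is the Taylor series of $P(t+u)/P(t)$. Thus $L$ obeys the algebraic rules of an expectation under which the $\xi_i$ are independent, with cumulants $\psi^{(r)}(t_i)$.

Since $p$ is integrable, $\psi$ is not convex. We may therefore fix a point $x_1$ with $\kappa(x_1)>0$ and $\psi'(x_1)\ne0$.

**Lemma 6:** Put $q_j=(\phi_j^T\xi)^2$. Suppose that $L[q_j]=0$ and $\nabla^2P(t)\phi_j\ne0$ for all $j$, and that the matrix $(L[q_iq_j])$ is negative definite. If $M\ge N\ge2$, then some URP dictionary near $\Phi$ has a strict local maximum of the evidence with all $M$ variances positive.

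*Proof:* Put $\phi_j(s)=\phi_j+s_j\nabla^2P(t)\phi_j$ and $K=\delta\sum_j\phi_j(s)\phi_j(s)^T$. The point $\gamma=(\delta,\dots,\delta)$ is stationary for this dictionary if

$$\phi_j(s)^T\nabla^2Z_K(t)\,\phi_j(s)=0\qquad\text{for all }j.$$

These equations hold at $\delta=0$, $s=0$, where their Jacobian in $s$ is diagonal and invertible. The implicit function theorem gives solutions $s(\delta)\to0$ as $\delta\downarrow0$. The Hessian of the evidence tends to $\frac14P(t)(L[q_iq_j])$, so it is negative definite for small $\delta$. This nondegenerate interior maximum survives a small perturbation of the dictionary to one with the URP. ∎

### 4.1. Construction I

Suppose that $\kappa>0$ and $(\log\kappa)''>2\kappa$ at a point $x_0$. Write $a=\psi'(x_0)$ and $\kappa_0=\kappa(x_0)$.

Take $n$ targets equal to $x_0$ and $m$ targets equal to $x_1$. Let $\eta$ be the sum of the last $m$ variables divided by $m\psi'(x_1)$, and put $z=\eta-1$. Then $L[z]=0$ and $L[z^2]=-b/m$ for a constant $b>0$, while $L[z^3]$ and $L[z^4]$ are $O(m^{-2})$.

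For large $m$, the equation

$$L[(\xi_i+c\eta)^2]=(a+c)^2-\kappa_0-c^2b/m=0$$

has two roots $c_\pm$, which tend to $-a\pm\sqrt{\kappa_0}$. Define $2n$ columns by $\phi^T\xi=\xi_i+c_\pm\eta$ for $i\le n$. Since $L[(\phi^T\xi)\eta]\to\pm\sqrt{\kappa_0}$, they satisfy $\nabla^2P(t)\phi\ne0$.

Divide the matrix $(L[q_iq_j])$ into $2\times2$ blocks. Each diagonal block $G$ converges to the Gram matrix of $(\zeta\pm\sqrt{\kappa_0})^2$. These polynomials span the same space as $\zeta$ and $\pi$, so the limit is negative definite by (6).

Each off-diagonal block $C$ is the Gram matrix of

$$(a+c_\pm\eta)^2-\kappa_0=\alpha_\pm z+c_\pm^2(z^2+b/m),\qquad\alpha_\pm=2c_\pm(a+c_\pm).$$

Hence $C=-(b/m)\alpha\alpha^T+O(m^{-2})$. The eigenvalues of the full matrix are those of $G-C$ and $G+(n-1)C$. All are negative once $m$ is a large enough multiple of $\sqrt n$. Lemma 6 applies with $M=2n$ and $N=n+O(\sqrt n)$.

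### 4.2. Construction II

Suppose that $\psi''>0$ somewhere. A component of $\{\psi''>0\}$ has a finite endpoint, which by reflection we take to be its left endpoint. There $y=\log\psi''$ tends to $-\infty$, so $y'$ is unbounded above.

Close to this endpoint there is thus an interval of length at most one on which $\psi''<\frac14$, $y'\ge2$, and $y'$ drops by one. The mean value theorem gives a point $x_0$ in it with $y''(x_0)\le-1$. Put

$$\lambda=\psi''(x_0),\qquad\beta=-y'(x_0)/2,\qquad\nu=\beta^2+\lambda.$$

Then $\beta^2>\lambda$. At $x_0$ we have $\pi=\zeta^2-\lambda+2\beta\zeta$, and (6) gives $L[\pi^2]=\lambda(2\lambda+y''(x_0))<0$.

Take $n\ge2$ targets equal to $x_0$, indexed by $j$. Add $n$ groups, indexed by $i$, each consisting of $2m$ targets equal to $x_1$. In group $i$ form a linear combination $\eta_i$ of the variables with coefficients $u/(2m)\pm\omega/\sqrt{2m}$, using each sign $m$ times. Put $z_i=\eta_i-L[\eta_i]$. For large $m$ we can choose bounded $u$ and $\omega$ so that

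$$L[\eta_i]=\beta-\psi'(x_0),\qquad L[z_i^2]=-\nu.$$

The third and fourth cumulants of $z_i$ tend to zero as $m\to\infty$. Hence $\chi_i=z_i^2+\nu+2\beta z_i$ satisfies $L[\chi_i]=0$ and

$$L[\chi_i^2]\to2\nu^2-4\beta^2\nu=2\nu(\lambda-\beta^2)<0.$$

Fix $m$, independently of $n$, so that $L[\chi_i^2]<0$.

Define $n^2$ columns by $\phi_{ij}^T\xi=\eta_i+\xi_j=z_i+\beta+\zeta_j$. Their squares are

$$(\phi_{ij}^T\xi)^2=\chi_i+\pi_j+2z_i\zeta_j.$$

The polynomials $\chi_i$, $\pi_j$ and $z_i\zeta_j$ are mutually orthogonal, and $L$ vanishes on each. It is negative on their squares, since also $L[(z_i\zeta_j)^2]=-\nu\lambda$. Each $z_i\zeta_j$ occurs in only one column, so the Gram matrix is negative definite.

For a variable $\xi_l$ in a group other than $i$, we have $L[(\phi_{ij}^T\xi)\xi_l]=\beta\psi'(x_1)\ne0$. So $\nabla^2P(t)\phi_{ij}\ne0$, and Lemma 6 applies with $M=n^2$ and $N=(2m+1)n$.

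Together with Theorem 1, the two constructions prove the following.

**Theorem 2:** Let $p$ be a smooth positive noise density with bounded derivatives, and consider URP dictionaries.

1. If (3) holds, every local maximum of the evidence has at most $N$ nonzero variances.
2. If $\kappa>0$ and $(\log\kappa)''>2\kappa$ at some point, then for arbitrarily large $N$ some dictionary and target give a strict local maximum with $2N-O(\sqrt N)$ nonzero variances.
3. If $p$ is not log-concave, the same holds with at least $c_pN^2$ nonzero variances, where $c_p>0$.

In particular, (3) is necessary and sufficient for sparsity, except possibly when $\kappa$ is nonnegative and has a zero.

Part 3 covers every Student $t$ density. Its order is the largest possible, because the active matrices $\phi_j\phi_j^T$ are independent at a strict local maximum.

The factor two in part 2 is also sharp. The ordinal logistic likelihood $p(x)\propto(1+e^{x-b})^{-1}(1+e^{-x-b})^{-1}$ violates (3) at $x=0$ for large $b$, since there $\kappa\to0$ and $(\log\kappa)''\to1$. It is also a product of two admissible factors. Writing each row of $\Phi$ twice and applying Theorem 1, part 1, bounds its strict local maxima by $2N$ nonzero variances.

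## 5. CONCLUSIONS

We have shown that the sparsity theorem of Wipf and Rao holds for the exact evidence of the standard classification, count and robust convex models. The cause is condition (3), which limits the log evidence to $N$ concave directions. When this condition is strictly violated, sparsity fails on some dictionary.

The theorems concern the exact evidence and the exact EM update. They do not cover the Laplace approximation of [1], and they do not assert that the iterates converge. The borderline case of Theorem 2 remains open, as does the largest possible support for a general log-concave likelihood.
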